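# How Much Does a Token Forget? Near-Tight Last-Iterate Rates for Random-Walk Learning with Quadratic or Interpolating Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In random-walk fine-tuning, one model visits the nodes of a network in turn, and the final model is the output. Training at one node can undo what was learned at the others. We bound the resulting loss after $T$ hops, for any number $K$ of local steps and any stepsize $\eta\le1/L$, where $L$ is the smoothness constant. For convex quadratic losses with a common minimizer and a reversible walk with relaxation time $t_{\rm rel}$, the rate is $(Lt_{\rm rel}+1/(\eta K))/T$, up to logarithms of the dimension, the horizon and the smallest stationary probability. For large $T$, this is tight up to those logarithms on every reversible walk. From a stationary start, the upper bound extends to quadratic losses without a common minimizer, with an additive noise term. For smooth convex losses with a common minimizer and an arbitrary walk with mixing time $\tau$, we prove the dimension-free rate $(1+\eta KL\tau)^3/(\eta KT)$, up to powers of $\log T$. The cube is necessary, already for quadratic losses. Making a walk mix faster by giving up reversibility can therefore make its final model polynomially worse.

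## I. Introduction

Low-rank adaptation (LoRA) [2] makes the trainable part of a large model small enough to pass between devices. Chen et al. [1] use this in RW-LoRA. A single token carries the adapters along a Metropolis–Hastings random walk, each visited node performs $K$ stochastic gradient steps, and the last token is returned. No models are ever averaged.

This design raises a question that averaging methods do not face. The token may stay in one part of the graph for a long time, and what it learns there may overwrite what it learned elsewhere. The guarantee stated in [1] does not measure this effect, since it concerns an average over all iterates and a stepsize of order $1/\sqrt T$. The experiments in [1] report final and best scores separately, and on the ring the two can differ substantially.

We ask how good the *last* token is when the nodes use a stepsize that is not tuned to the graph. We seek bounds without a condition number, because a node with little data has a singular local Hessian. For independently sampled nodes, this question was answered only recently [12], [13]. For random walks, we find that the answer depends on more than the speed of mixing.

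We prove the following.

(i) For reversible walks and convex quadratic losses, the optimization error of the last token is linear in the relaxation time and decays as $1/T$, up to logarithmic factors (Theorem 1). The data may differ across nodes. When the losses have no common minimizer, we assume a stationary start and incur an additive noise term.

(ii) For arbitrary ergodic walks and smooth convex losses with a common minimizer, the error is at most cubic in the mixing time and decays as $1/T$, up to powers of $\log T$ (Theorem 2).

(iii) Both dependences on the walk are tight up to logarithms. Moreover, the linear bound fails if we drop reversibility, allow non-quadratic convex losses, or remove all the logarithms (Theorem 3).

Our results concern convex objectives. They cover LoRA with one factor frozen when the loss is convex in the other factor. They do not cover joint training of both factors.

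## II. System Model

**Definition 1 (Walks).** Let $\mathcal V$ be a set of $N\ge2$ nodes. A walk $(v_t)_{t\ge0}$ is an irreducible Markov chain on $\mathcal V$ with transition matrix $P$ and stationary distribution $\pi$. Put $\pi_{\min}=\min_v\pi_v$ and
$$\tau_{\rm mix}(\epsilon)=\inf\{t\ge1:\ \max_u d_{\rm TV}(P^t(u,\cdot),\pi)\le\epsilon\}.$$
The walk is *reversible* if $\pi_uP_{uv}=\pi_vP_{vu}$ for all $u,v$. Its relaxation time is then $t_{\rm rel}=1/(1-\lambda_2)\ge1/2$, where $\lambda_2$ is the second largest eigenvalue of $P$.

Metropolis–Hastings walks are reversible. Every reversible walk satisfies $t_{\rm rel}=O(\tau_{\rm mix}(1/4))$.

Node $v$ has its own data distribution $\mathcal D_v$. The goal is to minimize
$$f(w)=\sum_v\pi_vf_v(w),\qquad f_v(w)=\mathbb E_{\xi\sim\mathcal D_v}F_v(w;\xi),\qquad w\in\mathbb R^d.$$
We assume that $f$ has a minimizer $w^\star$, and write $f^\star=f(w^\star)$. The heterogeneity and the sampling noise at $w^\star$ are
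$$\zeta^2=\sum_v\pi_v\|\nabla f_v(w^\star)\|^2,\qquad \sigma^2=\sum_v\pi_v\,\mathbb E\|\nabla F_v(w^\star;\xi)-\nabla f_v(w^\star)\|^2.$$
The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

## III. Preliminaries on Sequential Fine-Tuning

### A. Convex Models of Low-Rank Adaptation

LoRA writes a weight matrix as $W_0+BA$. If $A$ is frozen, as in [3], then the squared loss of a linear layer is a convex quadratic function of $w=B$. The same holds for a network linearized at its initialization. In both cases, $d$ is the number of trainable adapter parameters.

### B. Forgetting and the Last Iterate

Evron et al. [9] related forgetting in continual linear regression to products of projections and to the Kaczmarz method. For $N$ linear tasks in a fixed cyclic order, Swartworth et al. [10] proved an upper bound of order $N^3/T$ after $T$ projections.

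For independent sampling and a common minimizer, Attia et al. [11] obtained a last-iterate rate of $1/\sqrt T$ at stepsize $1/L$. Dereziński and Dong [12] give the rate $1/T$ for the Kaczmarz method and noiseless least squares. Schliserman and Koren [13] obtain a near-optimal rate for smooth convex losses. We do not improve these results for independent sampling. Our subject is the dependence on the walk.

### C. Token-Based Learning

Incremental methods driven by a Markov chain were studied in [4]–[7], and least squares with Markovian data in [8]. These analyses generally use averaged or randomly selected iterates, small stepsizes, or strong convexity. The closest result is Theorem 3 of Even [7]. It treats the last iterate at any stepsize below $1/L$, but assumes that every local objective is strongly convex. We know of no earlier last-iterate rate near $1/T$ for general random walks that allows stepsize $1/L$ and involves no condition number.

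## IV. The Token Algorithm

Algorithm 1 is the update scheme of [1], written for a generic parameter $w$.

> **Algorithm 1.** Input: a walk $P$, a stepsize $0<\eta\le1/L$, integers $K\ge1$ and $T\ge2$, and a point $w_0$.
>
> For $t=0,\dots,T-1$:
> 1. Node $v_t$ sets $x=w_t$.
> 2. It repeats $x\leftarrow x-\eta\nabla F_{v_t}(x;\xi)$ a total of $K$ times, each time with a fresh $\xi\sim\mathcal D_{v_t}$.
> 3. It sends $w_{t+1}=x$ to $v_{t+1}\sim P(v_t,\cdot)$.
>
> Return $w_T$.

We write $h=\eta K$ for the amount of training per hop, and $D=\|w_0-w^\star\|$.

One special case is used repeatedly. If $F_v(w)=\frac L2\operatorname{dist}(w,C_v)^2$ for a closed convex set $C_v$ and $\eta=1/L$, then each hop projects the token onto $C_v$. This models a node that fits its own data exactly.

## V. Theoretical Results

We state the two upper bounds first, and their assumptions afterwards.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $P$ be reversible, and let $v_0\sim\pi$. Put*
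$$\Lambda=Lt_{\rm rel}+\frac1h,\qquad \ell=\ln\frac{4dT}{\pi_{\min}}.$$
*Then*
$$\mathbb Ef(w_T)-f^\star\le C\ell^2\Lambda\left[\frac{D^2}{T}+\ell h^2\Big(t_{\rm rel}\zeta^2+\frac{\sigma^2}{K}\Big)\right].\tag{1}$$
*If Assumption 3 also holds, then $\zeta=\sigma=0$, and (1) holds for every starting node.*

**Theorem 2.** *Let Assumptions 1 and 3 hold. Let $P$ be any walk, and let $\tau\ge\tau_{\rm mix}(1/T)$ be an integer. For every starting node,*
$$\mathbb Ef(w_T)-f^\star\le C\,\frac{(1+hL\tau)^3\ln^3T}{hT}\,D^2.\tag{2}$$

First, consider losses with a common minimizer. At the tuned value $h=1/(L\tau)$, both bounds are $\widetilde O(L\tau D^2/T)$, where $\widetilde O$ hides logarithmic factors. They separate when the nodes train more. Bound (1) never increases with $h$, so no knowledge of the graph is needed, and each node may train as long as it likes. Bound (2) grows like $h^2$ and reaches $\widetilde O(L\tau^3D^2/T)$ at $h=1/L$. Section VI shows that this difference is real.

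Second, consider quadratic losses without a common minimizer. Put $G^2=t_{\rm rel}\zeta^2+\sigma^2/K$. Choosing $h=\min\{1/(2Lt_{\rm rel}),\,D/(G\sqrt T)\}$ in (1) gives
$$\mathbb Ef(w_T)-f^\star=\widetilde O\left(\frac{Lt_{\rm rel}D^2}{T}+D\sqrt{\frac{t_{\rm rel}\zeta^2+\sigma^2/K}{T}}\right).$$
The relaxation time multiplies the heterogeneity, but not the sampling noise.

**Assumption 1 (Smooth convex losses).** Each $F_v(\cdot;\xi)$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2 (Quadratic losses).** Each $F_v(\cdot;\xi)$ is a polynomial of degree at most two.

The Hessians may be singular and need not commute. We assume no bound on the gradients or on the iterates.

**Assumption 3 (Interpolation).** The point $w^\star$ minimizes every $F_v(\cdot;\xi)$.

This says that one model fits the data of all nodes. The local objectives may still have very different sets of minimizers.

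## VI. Worst-Case Instances

The *one-way walk* on the ring $\mathbb Z_N$ moves from $i$ to $i+1$, except that node $0$ keeps the token with probability $1-1/N$. From any start, it is at node $0$ after $N$ hops with probability at least $(1-1/N)^N\ge1/4$. Hence
$$\tau_{\rm mix}(1/T)\le N\lceil4\ln T\rceil.\tag{3}$$
Its stationary distribution is $\pi_0=N/(2N-1)$, and $\pi_i=1/(2N-1)$ for $i\ne0$.

**Theorem 3.** *In each case below there is an instance with exact local gradients, $D=1$ and $f^\star=0$ that satisfies Assumptions 1 and 3.*

*(a) Let $P$ be any reversible walk, with $v_0\sim\pi$. For all $K$, all $\eta\le1/L$ and all $T\ge\max\{t_{\rm rel}/\pi_{\min},1/(hL)\}$, some quadratic instance with $d=2$ has*
$$\mathbb Ef(w_T)\ge c\Lambda/T.$$

*(b) Let $N=3nr$ with integers $n\ge1600$ and $r\ge1$. Suppose that $T\ge Cn^2N$ and $(1-\eta L)^{Kr}\le T^{-2}$. For the one-way walk started at $0$, some quadratic instance with $d\le N$ has*
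$$\mathbb Ef(w_T)\ge cLN^3/(r^2T).$$

*(c) Let $16$ divide $N$, and let $\eta=1/L$ and $T\ge N^3$. For the simple random walk on $\mathbb Z_N$ started at $0$, which has $t_{\rm rel}=\Theta(N^2)$, some convex instance with $d=2$ has*
$$\mathbb Ef(w_T)\ge cLN^3/T.$$

*(d) Let $\eta=1/L$. For infinitely many $N$, there are a simple random walk on a $6$-regular graph with $t_{\rm rel}\le4$, a horizon $T=\Theta(\ln^2N)$, a starting node, and a quadratic instance with $\ln d=O(T)$ such that*
$$f(w_T)\ge L/16\quad\text{almost surely}.$$

Part (a) shows that the first term of (1) is tight up to $\ell^2$ on every reversible walk.

Part (b), together with (3), shows that the cube in (2) is necessary. If $\eta=1/L$, we may take $r=1$. For general $h\le1/L$, we may take $r=\lceil2\ln T/(hL)\rceil$, which gives the lower bound $c(hLN)^3/(hT\ln^2T)$.

Part (c) shows that Theorem 1 does not extend to all convex losses. In part (d), $f(w_T)\ge c\ell\Lambda/T$, so at least one factor $\ell$ is needed in (1).

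Finally, take the instance of part (b) with $\eta=1/L$, $r=1$ and $T=\Theta(N^3)$. The one-way walk leaves an expected loss of order $L$. Now replace the walk by the average of itself and its time reversal. This keeps the graph, the distribution $\pi$ and the data. Each edge has conductance $1/(4N-2)$, and every function $g$ on the ring satisfies
$$\operatorname{Var}_\pi(g)\le\sum_i\pi_i(g_i-g_0)^2\le\frac N2\sum_i(g_{i+1}-g_i)^2.$$
Thus $t_{\rm rel}\le2N^2$, and Theorem 1 bounds the expected loss by $O(L\ln^2N/N)$. The slower walk returns a model that is better by a factor of nearly $N$.

## VII. Conclusion

For quadratic losses with a common minimizer, the worst-case error of the last token on a reversible walk is governed by the relaxation time, up to logarithms, however long the nodes train. For general walks, the same amount of training can cost the cube of the mixing time. Two questions remain open. One is the exact exponent for reversible walks with non-quadratic convex losses. The other is whether similar bounds hold when both LoRA factors are trained.

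## References

[1] X. Chen, R. Bhagat, G. Ayache, R. Bitar, Y. Gong, and S. El Rouayheb, "RW-LoRA: Communication-efficient decentralized LoRA fine-tuning via random walks," arXiv:2609.00078, 2026.

[2] E. Hu et al., "LoRA: Low-rank adaptation of large language models," *ICLR*, 2022.

[3] Y. Sun, Z. Li, Y. Li, and B. Ding, "Improving LoRA in privacy-preserving federated learning," *ICLR*, 2024.

[4] B. Johansson, M. Rabi, and M. Johansson, "A randomized incremental subgradient method for distributed optimization in networked systems," *SIAM J. Optim.*, 2009.

[5] T. Sun, Y. Sun, and W. Yin, "On Markov chain gradient descent," *NeurIPS*, 2018.

[6] R. Dorfman and K. Levy, "Adapting to mixing time in stochastic optimization with Markovian data," *ICML*, 2022.

[7] M. Even, "Stochastic gradient descent under Markovian sampling schemes," *ICML*, 2023.

[8] D. Nagaraj, X. Wu, G. Bresler, P. Jain, and P. Netrapalli, "Least squares regression with Markovian data: Fundamental limits and algorithms," *NeurIPS*, 2020.

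[9] I. Evron, E. Moroshko, R. Ward, N. Srebro, and D. Soudry, "How catastrophic can catastrophic forgetting be in linear regression?" *COLT*, 2022.

[10] W. Swartworth, D. Needell, R. Ward, M. Kong, and H. Jeong, "Nearly optimal bounds for cyclic forgetting," *NeurIPS*, 2023.

[11] A. Attia, M. Schliserman, U. Sherman, and T. Koren, "Fast last-iterate convergence of SGD in the smooth interpolation regime," 2025.

[12] M. Dereziński and X. Dong, "How AI settled the complexity of the oldest SGD algorithm," arXiv:2606.29593, 2026.

[13] M. Schliserman and T. Koren, "Near-optimal last-iterate convergence of SGD in the smooth interpolation regime," arXiv:2610.25469, 2026.

[14] E. Stein, *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton, 1970.

[15] J. Norris, Y. Peres, and A. Zhai, "Surprise probabilities in Markov chains," *Combin. Probab. Comput.*, 2017.

[16] N. Varopoulos, "Hardy–Littlewood theory for semigroups," *J. Funct. Anal.*, 1985.

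[17] C. Kipnis and S. R. S. Varadhan, "Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions," *Comm. Math. Phys.*, 1986.

[18] M. Hardt, B. Recht, and Y. Singer, "Train faster, generalize better: Stability of stochastic gradient descent," *ICML*, 2016.

[19] O. Shamir and T. Zhang, "Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes," *ICML*, 2013.

[20] Y. Nesterov, *Lectures on Convex Optimization*. Springer, 2018.

[21] M. Berry, "Quantal phase factors accompanying adiabatic changes," *Proc. R. Soc. A*, 1984.

[22] G. Yu, "The coarse Baum–Connes conjecture for spaces which admit a uniform embedding into Hilbert space," *Invent. Math.*, 2000.

[23] A. Lubotzky, R. Phillips, and P. Sarnak, "Ramanujan graphs," *Combinatorica*, 1988.

## Appendix A: Proof of Theorem 1

We first show that reversibility makes the second moment of the token almost constant in time. We then show that an almost constant second moment has small loss. The noise is added last.

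The first step is in the spirit of Stein's analyticity theorem [14] and of the hitting-time bounds in [15]. The second uses a matrix form of the Stroock–Varopoulos inequality [16]. The third uses the resolvent method of [17].

Translate so that $w^\star=0$, and write $\nabla F_v(w;\xi)=H_{v,\xi}w+g_{v,\xi}$. Let $H_v$ and $g_v$ be the means over $\xi$, and let $H=\sum_v\pi_vH_v$. Then $\sum_v\pi_vg_v=0$, and $f(w)-f^\star=\frac12\|w\|_H^2$ with $\|w\|_H^2=w^\top Hw$. A hop has the form
$$w_{t+1}=U_tw_t+b_t,$$
where $U_t$ is a product of $K$ contractions $I-\eta H_{v_t,\xi}$.

### A. Useful lemmas

A *field* is a family $X=(X_v)_{v\in\mathcal V}$ of vectors in $\mathbb R^d$, or of symmetric $d\times d$ matrices. We use the inner product $\langle X,Y\rangle=\sum_v\pi_v\operatorname{tr}(X_v^\top Y_v)$ and its norm $\|\cdot\|$. For a single matrix, $\|\cdot\|$ is the Frobenius norm.

Define $(PX)_v=\sum_uP_{vu}X_u$. By reversibility, this is a self-adjoint contraction. On vector fields and matrix fields, respectively, define
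$$(\Phi X)_v=(I-\eta H_v)X_v,\qquad(\Phi X)_v=\mathbb E\big[(I-\eta H_{v,\xi})X_v(I-\eta H_{v,\xi})\big].$$
In both cases $\Phi$ is self-adjoint, $0\preceq\Phi\preceq I$, and $I-\Phi\preceq2\eta LI$. Moreover,
$$\langle X,(I-\Phi)X\rangle\ge\eta\sum_v\pi_v\|H_v^{1/2}X_v\|^2.\tag{4}$$
For matrix fields, (4) uses $\operatorname{tr}(H'XH'X)\le L\operatorname{tr}(XH'X)$ for $0\preceq H'\preceq LI$. Put
$$\mathcal M=\Phi^K,\qquad\mathcal L=P\mathcal M,\qquad\mathcal K=\mathcal M^{1/2}P\mathcal M^{1/2},\qquad\mathcal E(X)=\langle X,X-\mathcal LX\rangle.$$
The operator $\mathcal K$ is a self-adjoint contraction, and
$$\mathcal L^{j+1}=P\mathcal M^{1/2}\mathcal K^j\mathcal M^{1/2}\qquad(j\ge0).\tag{5}$$

**Lemma 1.** *For integers $k\ge1$ and $n\ge2k$, there is a polynomial $q$ whose coefficients have absolute sum at most $16k/n$, such that*
$$|y^n(1-y)-q(y)|\le5(2/3)^k\qquad\text{for all }y\in[0,1].$$

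*Proof.* Let $m=\lfloor n/(2k)\rfloor\ge n/(4k)$. For $y>0$, put $u=y^m$ and $s=(u^{-1}-u)/2$. Then $y=\exp(-\operatorname{arsinh}(s)/m)$.

The Taylor coefficients of $\operatorname{arsinh}$ have absolute sum $\arcsin1=\pi/2$. Hence, for $s\le1$,
$$1-y=\sum_{j\ge1}c_js^j,\qquad\sum_j|c_j|\le e^{\pi/(2m)}-1\le4/m.$$
Define $q(y)=y^n\sum_{j\le k}c_js^j$. This is a polynomial in $y$ because $n\ge km$. Its coefficients have absolute sum at most $4/m$.

If $s\le1/2$, the error is at most $4\cdot2^{-k}$. If $s>1/2$, then $u<2/3$. Since $s\le1/u$ and $y^n\le u^{2k}$, we then have $|q(y)|\le4u^k$ and $y^n(1-y)\le u^k$. The case $y=0$ follows by continuity. ∎

**Lemma 2.** *Every vector field and every matrix field satisfies*
$$\langle X,(I-\mathcal M)X\rangle\le2\mathcal E(X),\qquad\langle X,(I-P)X\rangle\le2\mathcal E(X),$$
$$\sum_v\pi_v\|H^{1/2}X_v\|^2\le24\Lambda\,\mathcal E(X).$$

*Proof.* Let $Y=\mathcal MX$. Expanding the squares gives
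$$2\mathcal E(X)=\|X\|^2-\|Y\|^2+\sum_{u,v}\pi_vP_{vu}\|X_v-Y_u\|^2.$$
Since $0\preceq\mathcal M\preceq I$, we have
$$\|X-Y\|^2\le\langle X,(I-\mathcal M)X\rangle\le\|X\|^2-\|Y\|^2.$$
This proves the first inequality. The second follows from
$$\langle X,(I-P)X\rangle=\tfrac12\sum_{u,v}\pi_vP_{vu}\|X_v-X_u\|^2\le\sum_{u,v}\pi_vP_{vu}\|X_v-Y_u\|^2+\|X-Y\|^2.$$

For the third, use $1-(1-x)^K\ge Kx/(1+Kx)$ on $[0,1]$. It gives $I-\mathcal M\succeq\frac K{1+2hL}(I-\Phi)$. By (4) and the first inequality,
$$\sum_u\pi_u\|H_u^{1/2}X_u\|^2\le2(2L+1/h)\,\mathcal E(X).$$
By the definition of $t_{\rm rel}$ and the second inequality,
$$\sum_{u,v}\pi_u\pi_v\|X_u-X_v\|^2\le4t_{\rm rel}\,\mathcal E(X).$$
Now average the bound $\|H_u^{1/2}X_v\|^2\le2\|H_u^{1/2}X_u\|^2+2L\|X_u-X_v\|^2$ over independent $u,v\sim\pi$, and use $t_{\rm rel}\ge1/2$. ∎

**Lemma 3.** *Let $S$ be a field of positive semidefinite matrices, and let $1<p\le2$. Then*
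$$\langle S^{p-1},S-\mathcal LS\rangle\ge2(1-1/p)\,\mathcal E(S^{p/2}).$$

*Proof.* Diagonalize $S=\sum_is_ie_i$. Here each field $e_i$ is a rank-one projector at one node and zero elsewhere, and $\sum_ie_i=I$. Put $\mu_i=\langle I,e_i\rangle$ and $c_{ij}=\langle e_j,\mathcal Le_i\rangle\ge0$.

The map $\mathcal L$ does not increase $\langle I,\cdot\rangle$ on positive semidefinite fields, and $\mathcal LI\preceq I$. Hence $\sum_jc_{ij}\le\mu_i$ and $\sum_ic_{ij}\le\mu_j$. Add an index $0$ with $s_0=0$, and choose $c_{i0},c_{0j}\ge0$ to make these inequalities equalities. With $\nu=1-1/p\le1/2$, we obtain
$$\langle S^{p-1},S-\mathcal LS\rangle=\sum_{i,j}c_{ij}\big[(1-\nu)s_i^p+\nu s_j^p-s_is_j^{p-1}\big],$$
$$2\mathcal E(S^{p/2})=\sum_{i,j}c_{ij}\big(s_i^{p/2}-s_j^{p/2}\big)^2.$$
The weighted AM–GM inequality gives $(1-2\nu)a+2\nu\sqrt{ab}\ge a^{1-\nu}b^\nu$. Equivalently,
$$(1-\nu)a+\nu b-a^{1-\nu}b^\nu\ge\nu(\sqrt a-\sqrt b)^2.$$
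Apply this with $a=s_i^p$ and $b=s_j^p$. ∎

### B. The noiseless recursion

**Lemma 4.** *Let $x_{t+1}=U_tx_t$, from any starting node and any vector $x_0$. For $0\le t\le T$,*
$$\mathbb E\|x_t\|_H^2\le\frac{\kappa\|x_0\|^2}{t+1},\qquad\kappa=C\ell^2\Lambda.$$

*Proof.* Let $\|x_0\|=1$, $k=\lceil3\ell\rceil$ and $n=\lfloor(t-1)/2\rfloor$. If $n<2k$, the claim follows from $\|x_t\|_H^2\le L\le2\Lambda$. So assume $n\ge2k$.

Define the matrix field
$$S_t(v)=\mathbb E\big[x_tx_t^\top\mathbf 1\{v_t=v\}\big]/\pi_v.$$
Reversibility gives $S_{t+1}=\mathcal LS_t$. The map $\mathcal L$ is a contraction for the norm $\|S\|_1=\sum_v\pi_v\operatorname{tr}|S_v|$. Also,
$$\|S\|_1\le\sqrt d\,\|S\|,\qquad\|S_0\|_1=1,\qquad\|S_0\|\le\pi_{\min}^{-1/2}.$$

Write $y^n(1-y)=q(y)+\tilde q(y)$, with $q$ from Lemma 1. Then
$$S_t-S_{t+2}=\mathcal L^{t-2n}\big[q(\mathcal L^2)+\tilde q(\mathcal L^2)\big]S_0,\qquad t-2n\ge1.$$
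By (5), $\mathcal L\,\tilde q(\mathcal L^2)=P\mathcal M^{1/2}\tilde q(\mathcal K^2)\mathcal M^{1/2}$. By the spectral theorem, its operator norm with respect to $\|\cdot\|$ is at most $5(2/3)^k\le5e^{-\ell}$. Therefore
$$\|S_t-S_{t+2}\|_1\le\frac{16k}n+5e^{-\ell}\sqrt{d/\pi_{\min}}\le\frac{C\ell}t.\tag{6}$$

Now put $S=S_t+S_{t+1}$ and $p=1+1/\ell$. Then $S-\mathcal LS=S_t-S_{t+2}$. The eigenvalues of $S$ are at most $2/\pi_{\min}\le e^\ell$, so those of $S^{p-1}$ are at most $e$. Lemma 3 and (6) give
$$\mathcal E(S^{p/2})\le C\ell^2/t.$$
For every $s\ge0$, we have $s\le es^p+e^{-\ell}$. Hence, by Lemma 2,
$$\mathbb E\|x_t\|_H^2\le\sum_v\pi_v\operatorname{tr}(HS_v)\le24e\Lambda\,\mathcal E(S^{p/2})+Lde^{-\ell}\le\frac{C\ell^2\Lambda}t.\qquad∎$$

Under Assumption 3 we have $b_t=0$, so Lemma 4 proves the last sentence of Theorem 1.

### C. Decomposition of the noise

Let $v_0\sim\pi$, and put $V=h^2(t_{\rm rel}\zeta^2+\sigma^2/K)$. All fields in this subsection are vector fields.

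The conditional mean of $b_t$ given $v_t$ is the field $\bar b=-\eta\sum_{k<K}\Phi^kg$, and $\|\bar b\|\le h\zeta$. Since $\mathcal L$ is a contraction, there is a unique field $m$ with
$$(1+1/T)\,m=P(\mathcal Mm+\bar b).\tag{7}$$
Let $\bar m$ be its mean under $\pi$. Take the inner product of (7) with $m$. Since $g$ has mean zero, we get
$$\frac{\|m\|^2}T+\mathcal E(m)=\langle Pm-m,\bar b\rangle-h\langle m-\bar m,g\rangle+\eta\sum_{k<K}\langle(I-\Phi^k)m,g\rangle.$$
By Lemma 2,
$$\|Pm-m\|^2\le4\mathcal E(m),\qquad\|m-\bar m\|^2\le2t_{\rm rel}\mathcal E(m),\qquad\|(I-\Phi^k)m\|^2\le2\mathcal E(m).$$
So the right-hand side is at most $Ch\zeta\sqrt{t_{\rm rel}\mathcal E(m)}$. It follows that
$$\|m\|^2/T+\mathcal E(m)\le CV.\tag{8}$$

Put $z_t=w_t-m_{v_t}$. Then $z_t=U_{t-1}z_{t-1}+\chi_t$, where
$$\chi_t=(U_{t-1}-I)m_{v_{t-1}}+(m_{v_{t-1}}-m_{v_t})+b_{t-1}.$$
We bound the mean square of each of these three terms.

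- Since $U_{t-1}$ is a contraction, the first is at most $2\langle m,(I-\mathcal M)m\rangle$.
- The second equals $2\langle m,(I-P)m\rangle$.
- The vector $b_{t-1}$ is a sum of $K$ vectors $-\eta g_{v,\xi}$, each multiplied by a contraction that depends only on the later samples of that hop. The contributions of the centered parts $g_{v,\xi}-g_v$ are therefore orthogonal. So $\mathbb E\|b_{t-1}\|^2\le2h^2\zeta^2+2\eta^2K\sigma^2$.

By Lemma 2 and (8), $\mathbb E\|\chi_t\|^2\le CV$.

Let $\mathcal G_t$ be generated by the nodes and samples of hops $t,t+1,\dots$. Given $\mathcal G_t$, the node $v_{t-1}$ has law $P(v_t,\cdot)$. Thus (7) gives $\mathbb E[\chi_t\mid\mathcal G_t]=m_{v_t}/T$. Put $\tilde\chi_t=\chi_t-m_{v_t}/T$ and $U_{T,t}=U_{T-1}\cdots U_t$, with $U_{T,T}=I$. Then
$$w_T=m_{v_T}+U_{T,0}z_0+\frac1T\sum_{t=1}^TU_{T,t}m_{v_t}+\sum_{t=1}^TU_{T,t}\tilde\chi_t.$$

We bound $\mathbb E\|\cdot\|_H^2$ for each of the four terms. For the last three, we apply Lemma 4 conditionally on the history up to the arrival at $v_t$.

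1. The first is at most $24\Lambda\mathcal E(m)$, by Lemma 2.
2. The second is at most $2\kappa(D^2+\|m\|^2)/T$.
3. By Minkowski's inequality, the third is at most $\kappa\|m\|^2T^{-2}\big(\sum_{j\le T}j^{-1/2}\big)^2\le4\kappa\|m\|^2/T$.
4. The vector $U_{T,t}\tilde\chi_t$ is $\mathcal G_{t-1}$-measurable and has mean zero given $\mathcal G_t$. These vectors are therefore orthogonal, and the fourth term is at most $C\kappa V\sum_{j\le T}1/j\le C\kappa\ell V$.

Together with (8), this proves (1). ∎

## Appendix B: Proof of Theorem 2

We couple the run with a copy of itself that is shifted in time. Stability of gradient steps, as in [18], then prevents the gradients from concentrating in one short time interval. Finally, the suffix-averaging argument of [19] turns this gradient bound into a bound on the last loss.

### A. Useful inequalities

After translating and scaling, we may assume $w^\star=0$, $F_v(0;\xi)=0$ and $\|w_0\|\le1$. Write the individual gradient steps as $x_{j+1}=x_j-\eta g_j$, with $g_j=\nabla F_j(x_j)$.

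An $L$-smooth convex function satisfies [20, Theorem 2.1.5]
$$F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle+\tfrac1{2L}\|\nabla F(x)-\nabla F(y)\|^2.$$
Since $\eta\le1/L$, this implies
$$\|g_j\|^2\le2LF_j(x_j),\qquad\|x_{j+1}\|^2\le\|x_j\|^2-2\eta F_j(x_j).\tag{9}$$
For a second run $x'$ that uses the same functions, it also implies
$$\|x_{j+1}-x'_{j+1}\|^2\le\|x_j-x'_j\|^2-\tfrac\eta L\|g_j-g'_j\|^2.\tag{10}$$
By (9), all iterates lie in the unit ball, where $0\le F_j\le L/2$.

Put $\rho=1+hL\tau$, $J=\lfloor T/\tau\rfloor$ and $s_0=\lfloor J/2\rfloor$. If $J<8$, then (2) follows from $f(w_T)\le L/2$. Otherwise, condition on the first $T-J\tau$ hops. Continue the run indefinitely, and divide the remaining hops into blocks of $\tau$ hops each. A block contains $n=K\tau$ gradient steps.

Let $y_b$ and $u_b$ be the iterate and the node at the start of block $b$, so that $y_J=w_T$. Let $\mathcal F_b$ be the history up to that point. Given $\mathcal F_s$, each node of a block $b\ge s+1$ has a law within total variation distance $1/J$ of $\pi$.

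With sums taken over the steps of block $b$, define
$$\Delta_b=\eta\sum_jF_j(x_j),\qquad\lambda_b=\eta\sum_j\|g_j\|,\qquad a_b=\Big(\frac\eta L\,\mathbb E\sum_j\|g_j\|^2\Big)^{1/2}.$$
By (9) and the Cauchy–Schwarz inequality,
$$\sum_b\Delta_b\le\tfrac12,\qquad\sum_ba_b^2\le1,\qquad\lambda_b^2\le2\rho\Delta_b,\qquad\mathbb E\lambda_b^2\le\rho a_b^2.\tag{11}$$
For any point $z$, expanding the squares gives
$$\|y_{b+1}-z\|^2-\|y_b-z\|^2\le2\eta\sum_j\langle g_j,z-x_j\rangle+\lambda_b^2.\tag{12}$$

### B. Comparison with a shifted run

Fix $s$ and $b\ge s+1$. We construct a copy of the run, marked with primes, that shares the history $\mathcal F_s$ and has the same conditional law given that history.

Couple $u'_{s+1}$ with $u_b$ optimally, and sample the two intervening histories conditionally on these endpoints. The endpoints agree with probability at least $1-2/J$. When they agree, let block $s+1+i$ of the copy use the same nodes and samples as block $b+i$ of the original, for every $i\ge0$.

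*Displacement.* Take $z=y_s$. When the coupling succeeds, let $x'_j$ be the iterate of the copy that corresponds to $x_j$. For steps in block $b$, convexity gives
$$\langle g_j,z-x_j\rangle\le F_j(x'_j)+\|g_j\|\,\|z-x'_j\|,\qquad\|z-x'_j\|\le\lambda'_s+\lambda'_{s+1}.$$
By (11), the right-hand side of (12) is then at most $C\rho(\Delta_b+\Delta'_s+\Delta'_{s+1})$. When the coupling fails, the left-hand side of (12) is at most $4$.

Take expectations and sum over $b$. For the first block, use $\|y_{s+1}-y_s\|\le\lambda_s$. For every $k\ge1$, this yields
$$\mathbb E\|y_{s+k}-y_s\|^2\le C\rho\,\mathbb E\Big[k\Delta_s+k\Delta_{s+1}+\sum_{b=s}^{s+k-1}\Delta_b\Big]+\frac{8k}J.$$
Now average over $0\le s<s_0$ and use (11). For each $k\ge1$, we find some $s<s_0$ with
$$\mathbb E\|y_{s+k+1}-y_s\|^2+\mathbb E\|y_{s+1}-y_s\|^2\le C\rho k/J.\tag{13}$$

*Stability.* Use the coupling with this $s$ and with $b=s+k+1$. Consider the sum of $\frac\eta L\|g_j-g'_j\|^2$ over all subsequent pairs of corresponding steps.

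If the coupling succeeds, (10) bounds this sum by $\|y_{s+k+1}-y'_{s+1}\|^2$. If it fails, (9) bounds it by $4$. The reverse triangle inequality in $L^2$, applied block by block, and (13) give
$$\sum_{b\ge s_0}(a_{b+k}-a_b)^2\le C\rho k/J\qquad(k\ge1).\tag{14}$$

Fix $b\ge s_0$, and put $\bar a_k=k^{-1}\sum_{i=0}^{k-1}a_{b+i}$. By (14) and the Cauchy–Schwarz inequality,
$$|\bar a_{2k}-\bar a_k|\le C\sqrt{\rho/J}.$$
By (11), $\bar a_k\le k^{-1/2}$. Start from $\bar a_1=a_b$ and double $k$ until $k\ge J$. This gives
$$a_b^2\le C\rho\ln^2J/J\qquad(b\ge s_0).\tag{15}$$

### C. Telescoping

Put $r_b=\lambda_{b-1}+\lambda_b$. For a step $j$ of block $b$, smoothness gives
$$F_j(y_{b-1})\le F_j(x_j)+\|g_j\|r_b+\tfrac L2r_b^2.$$
Combining this with (12) and convexity, we obtain
$$2\eta\sum_j\big(F_j(y_{b-1})-F_j(z)\big)\le\|y_b-z\|^2-\|y_{b+1}-z\|^2+3\rho r_b^2.$$

Let $z$ be an $\mathcal F_{b-1}$-measurable point of the unit ball. Replacing each $F_j$ by $f$ on the left changes the expectation by at most $2\eta Ln/J\le2\rho/J$.

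Put $\varphi_b=2\eta n\,\mathbb Ef(y_b)$ and $\beta=C\rho^3\ln^2J/J$, with $C$ sufficiently large. By (11) and (15), for $b>s_0$,
$$\varphi_{b-1}-2\eta n\,\mathbb Ef(z)\le\mathbb E\|y_b-z\|^2-\mathbb E\|y_{b+1}-z\|^2+\beta.\tag{16}$$

Let $\bar\varphi_s$ be the average of $\varphi_s,\dots,\varphi_J$. Summing (16) with $z=0$ over $s_0<b\le J+1$ gives $\bar\varphi_{s_0}\le2\beta$.

For $s\ge s_0$, sum (16) with $z=y_s$ over $s<b\le J+1$. Since $\mathbb E\|y_{s+1}-y_s\|^2\le\beta$, this gives $\bar\varphi_s\le\varphi_s+2\beta$. Consequently, for $s_0\le s<J$,
$$\bar\varphi_{s+1}=\bar\varphi_s+\frac{\bar\varphi_s-\varphi_s}{J-s}\le\bar\varphi_s+\frac{2\beta}{J-s}.$$
Thus $\varphi_J=\bar\varphi_J\le C\beta\ln J$. Since $\eta nJ\ge hT/2$, this proves (2). ∎

## Appendix C: Proof of Theorem 3

In all four constructions, $w^\star=0$.

### A. Every reversible walk

Let $\phi$ be an eigenfunction of $P$ for $\lambda_2$, with mean $0$ and variance $1$ under $\pi$. Put $\theta^2=t_{\rm rel}/(4T)$. Then $\theta^2\le\pi_{\min}/4\le1/8$, and $\theta^2\phi_v^2\le1/4$ for all $v$. For $w=(x,y)$, set
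$$f_v(w)=\tfrac L4(y-\theta\phi_vx)^2,\qquad w_0=(1,0).$$
These functions are $L$-smooth, and
$$f(w)=\tfrac L4(y^2+\theta^2x^2)\ge\tfrac L4\theta^2\|w\|^2.$$

Use the notation of Appendix A. The vector field $u_v=(1,\theta\phi_v)$ is fixed by $\mathcal M$. We have $1-x^T\le T(1-x)$ on $[-1,1]$. Hence, by (5),
$$\langle u,\mathcal L^Tu\rangle=\langle u,\mathcal K^Tu\rangle\ge\|u\|^2-T\langle u,(I-P)u\rangle=\|u\|^2-\tfrac14.$$
Since $\|u\|\ge1$, it follows that $\|\mathcal L^Tu\|\ge3/4$.

Viewed as a constant field, $w_0$ is at distance $\theta$ from $u$. The field $v\mapsto\mathbb E[w_T\mid v_T=v]$ equals $\mathcal L^Tw_0$, so its norm is at least $3/4-\theta\ge1/3$. By Jensen's inequality,
$$\mathbb Ef(w_T)\ge Lt_{\rm rel}/(144T).$$

For a second instance, let every node hold $\frac\mu2\|w\|^2$, with $\mu=1/(2hT)\le L$. Then $\|w_T\|\ge1/2$, so $f(w_T)\ge1/(16hT)$. One of these two instances proves (a).

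### B. The one-way walk

Each lap will rotate the token slightly while losing very little of its norm. This is a discrete form of the geometric phase [21]. We time the rotations so that the token points in a high-loss direction at hop $T$.

Put
$$m=\lfloor n/1600\rfloor,\qquad J=\lfloor T/(2N-1)\rfloor,\qquad\psi^2=\frac{nm}{200J}.$$
The hypothesis on $T$ lets us assume $J\ge C_0n^2$ for a large constant $C_0$. In particular, $\psi\le1$. We work in $(\mathbb C^2)^m\oplus\mathbb C$, viewed as a real space of dimension $4m+2\le N$. Let $e'$ be the unit vector of the last summand. We define subspaces $C_0,\dots,C_{3n}$ with $C_n=C_{3n}=C_0$.

*First part of a lap.* Let $\omega=\exp(2\pi\mathrm i/n)$. For $1\le j\le m$, choose $s_j\in[0,1]$, by continuity, so that $\nu_j=1-s_j+s_j\bar\omega$ has argument $-2\pi j/(nJ)$. Since $s_j\sin(2\pi/n)=|\operatorname{Im}\nu_j|\le2\pi j/(nJ)$, we have $s_j\le2m/J$.

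For $0\le i\le n$, let $C_i$ be the complex span of the $m$ vectors $(\sqrt{1-s_j},\sqrt{s_j}\,\omega^i)$, one in each copy of $\mathbb C^2$. In this basis of $C_0$, projecting successively onto $C_1,\dots,C_n$ acts as $\operatorname{diag}(\nu_j^n)$. Moreover,
$$|\nu_j|^n\ge|\nu_j|^{2n}=\big(1-4s_j(1-s_j)\sin^2(\pi/n)\big)^n\ge1-\frac{80m}{nJ}.$$
So this map is within operator distance $1/(20J)$ of the unitary matrix
$$\Omega=\operatorname{diag}\big(\exp(-2\pi\mathrm ij/J)\big)_{j\le m}.$$

*Second part of a lap.* In the same basis, let $e=m^{-1/2}(1,\dots,1)\in C_0$. For $0\le i\le2n$, put $\psi_i=\psi\min\{i,2n-i\}/n$ and
$$C_{n+i}=(C_0\cap e^\perp)\oplus\mathbb C(\cos\psi_i\,e+\sin\psi_i\,e').$$
Projecting successively onto these spaces acts on $C_0$ as $I-\gamma ee^*$, where
$$\gamma=1-\cos^{2n}(\psi/n)\le\psi^2/n=m/(200J).$$

*Many laps.* Let $x_k$ be the image of $e$ after $k$ laps of exact projections. By convexity of the square, all $x,x'\in C_0$ satisfy
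$$\|(I-\gamma ee^*)x-x'\|^2\le\|x-x'\|^2+\gamma|e^*x'|^2.$$
Parseval's identity gives $\sum_{k=1}^{2J}|e^*\Omega^ke|^2=2J/m$. Hence, for $k\le2J$, the vector $[(I-\gamma ee^*)\Omega]^ke$ is within $1/10$ of $\Omega^ke$. It is also within $k/(20J)\le1/10$ of $x_k$.

If $|k-J|\le J/(100m)$, then $\|\Omega^ke-e\|\le2\pi/100$. For these $k$ we conclude that $|e^*x_k|\ge1/2$, and hence
$$\operatorname{dist}(x_k,C_{n+i})=|e^*x_k|\sin\psi_i\ge\psi/5\qquad(n/2\le i\le3n/2).\tag{17}$$

*The instance.* Label the nodes $1,\dots,N$, identifying $N$ with $0$. Set
$$f_v(w)=\tfrac L2\operatorname{dist}(w,C_{\lceil v/r\rceil})^2,\qquad w_0=e.$$
Passing through a group of $r$ nodes applies the corresponding projection, up to an operator error of at most $(1-\eta L)^{Kr}\le T^{-2}$. So if $v_{T-1}=0$ and $k$ laps have been completed, then
$$\|w_T-x_k\|\le1/T\le\psi/8.$$

The durations of the laps are independent, with mean $2N-1$ and variance at most $N^2$. By Chebyshev's inequality, $|k-J|\le C\sqrt J$ with probability at least $7/8$. For large $C_0$, we have $C\sqrt J\le J/(100m)$. Also, $\Pr(v_{T-1}=0)\ge1/4$. Both events therefore hold with probability at least $1/8$.

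The nodes that hold the subspaces in (17) have stationary mass at least $1/6$. It follows that
$$\mathbb Ef(w_T)\ge cL\psi^2\ge cLn^2N/T.$$
Since $n=N/(3r)$, this proves (b).

### C. Convex losses on the ring

Let $\theta^2=N/(258T)$, so that $\theta N\le1$. Let $a_v$ be the graph distance from $v$ to $0$. Let $C_v\subset\mathbb R^2$ be the cone of vectors with polar angle in $[\theta a_v,\theta(a_v+N/4)]$. Set
$$f_v(w)=\tfrac L2\operatorname{dist}(w,C_v)^2,\qquad w_0=(1,0).$$

Each hop either leaves the token unchanged or *pushes* it. A push changes the angle by $\pm\theta$ and multiplies the norm by $\cos\theta$. The angle stays in $[0,\theta N/2]$, so a maximal sequence of pushes in one direction contains at most $N/2$ pushes.

The first pushes of these sequences occur at stopping times. Between two consecutive such times, $a_{v_t}$ varies by at least $N/4$. So the walk, lifted to $\mathbb Z$, moves at least $N/8$ from its position at the earlier time.

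Apply Doob's $L^2$ inequality on each of these intervals, truncated at $T$. The expected sum of the squared maximal displacements is at most $4T$. The expected number of sequences is therefore at most $1+256T/N^2$, and the expected number of pushes is at most $129T/N$. Hence
$$\mathbb E\|w_T\|^2\ge1-129\theta^2T/N=1/2.$$

The node sets $\{a_v\le N/16\}$ and $\{a_v\ge7N/16\}$ each have mass at least $1/8$. Their cones are separated by an angle of at least $\theta N/8$. Thus $f(w_T)\ge cL\theta^2N^2\|w_T\|^2$, which proves (c).

### D. Expanders of large girth

By [23], there are infinitely many connected $6$-regular graphs with $\lambda_2\le\sqrt5/3$ and girth at least $c\ln N$. Their simple random walks have $t_{\rm rel}\le4$. Choose an integer $r=\Theta(\ln N)$ such that the girth exceeds $8r+3$.

We use the standard construction showing that trees have Yu's property A [22]. In the universal covering tree, fix a vertex $o$ above $v_0$, and fix one end. Let $x^0=x,x^1,x^2,\dots$ be the ray from $x$ towards that end. With one orthonormal vector $e_x$ for each tree vertex, define the unit vectors
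$$\Psi(x)=Z^{-1}\sum_{j=0}^{2r}\min\{j,2r-j\}\,e_{x^j},\qquad Z^2=(2r^3+r)/3.$$
Adjacent vertices $x,y$ satisfy $\|\Psi(x)-\Psi(y)\|^2=2r/Z^2\le3/r^2$. Vertices at distance greater than $4r$ have orthogonal vectors.

Let $C_v$ be the span of the vectors $\Psi(x)$, over all lifts $x$ of $v$ within distance $r^2$ of $o$. By the girth condition, these spanning vectors are orthonormal. All the subspaces together use $\exp(O(r^2))$ coordinates. Set
$$f_v(w)=\tfrac L2\operatorname{dist}(w,C_v)^2,\qquad w_0=\Psi(o),\qquad T=\lfloor r^2/3\rfloor.$$

Suppose that the lifted walk moves from $x$ to a neighbor $y$ above $v$. Every other lift of $v$ is at distance greater than $4r$ from $x$. Hence projecting $\Psi(x)$ onto $C_v$ gives $\Psi(y)$ times a factor of at least $1-3/(2r^2)$. By induction, $w_T$ is a multiple of $\Psi(x)$ for a lift $x$ of $v_{T-1}$, and $\|w_T\|\ge1/2$.

This vector is orthogonal to $C_u$ for every node $u$ at distance greater than $4r$ from $v_{T-1}$. At least half of the nodes are that far away, because the ball of radius $4r+1$ is a tree with more than twice as many nodes as the ball of radius $4r$. Therefore
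$$f(w_T)\ge\tfrac L4\|w_T\|^2\ge L/16.\qquad∎$$
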